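# A Short Proof of Stability for $H_\infty$ Control of Weakly Observable Jump Systems Over Multiple Lossy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Mazumdar, Krishnaswamy and Majhi on $H_\infty$ control of a Markovian jump linear system over multiple lossy channels. The setting and cost weights are theirs. The system is weakly observable, its state matrices are invertible, and its finite mode chain is irreducible. The Riccati iterates are bounded and satisfy the finite horizon concavity condition. We show that the limiting controller has $\mathcal L_2$ gain at most $\gamma$, and that every disturbance of finite energy produces a state of finite expected energy. The stability proof is a one-step inequality for the linear functionals of the state that have finite energy in a given mode.

**Index Terms:** Markovian jump systems, $H_\infty$ control, packet loss, weak observability.

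## I. Introduction

When control commands travel over a network, some of them never reach the actuators [1]. Losses that come in bursts are commonly described by a two-state Markov chain, the Gilbert–Elliott channel. Under a TCP-like protocol, the controller learns one step later which packets arrived [2]. If the plant also switches among linear models according to a Markov chain, it is a Markovian jump linear system (MJLS) [3].

The dynamic game approach to $H_\infty$ control is developed in [4] and applied to lossy channels in [5]. In [6], Mazumdar, Krishnaswamy and Majhi treat an MJLS with one Gilbert–Elliott channel per actuator. Their main result [6, Theorem 13] says that, under weak observability [7] and two conditions on the Riccati iterates, the limiting controller attains the prescribed gain and stabilizes the system. Their stability proof argues by contradiction. It uses expansions over mode paths, recurrence, and the limiting distribution of the chain.

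Deriving stability from dissipation and observability is a classical idea [8], [9]. For an MJLS, detectability conditions under which finite cost implies stability are studied in [10], [11], and game-based control under detectability in [12]. The closest work to ours is [13]. It introduces invariant subspaces of the autonomous system and describes detectability by two properties: stability on such a subspace, and convergence of forced trajectories to it. Another standard route, in the tradition of [14], bounds an observability Gramian from below on a time window and compares the forced and free trajectories on each window.

In this paper, we prove the theorem of [6] by attaching subspaces to the forced trajectory itself. For each mode, we take the linear functionals of the state that have finite energy while the chain is in that mode. A one-step inequality shows that this family is invariant under the state matrices, so observability forces it to contain every functional. No Gramian, comparison trajectory, positive definite Lyapunov function or limit theorem for Markov chains is needed.

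The contribution is this proof. The principle that finite input and output energy give finite state energy belongs to the work above, and the description of observability by invariant subspaces is classical [15]. The finite horizon step is the standard argument of [4], included for completeness. We also prove that the feedback gains converge, which requires an argument because a matrix inverted in [6] can become singular in the limit. No result proved in [6] is used.

Section II fixes the model and the assumptions. Section III constructs the controller and proves the theorem. Section IV works out an example with a singular limit, and Section V concludes.

***Notation:*** $\|x\|$ is the Euclidean norm and $\|x\|_P^2=x^TPx$. Symmetric matrices are compared in the semidefinite order. The indicator of an event is $\mathbf 1\{\cdot\}$. The initial data $x_0,r_0$ are arbitrary and fixed, and $\mathbb E$ is the expectation given them. A random sequence $\{y_k\}$ has *finite energy* if $\sum_{k\ge0}\mathbb E\|y_k\|^2<\infty$.

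## II. Problem Formulation

The system of [6] is

$$
\begin{aligned}
x_{k+1}&=A(r_k)x_k+B(r_k)\xi_ku_k+D_1(r_k)w_k,\\
z_k&=C(r_k)x_k+D(r_k)\xi_ku_k,
\end{aligned}\tag{1}
$$

with state $x_k\in\mathbb R^n$, command $u_k\in\mathbb R^m$, disturbance $w_k$ and controlled output $z_k$. The mode $\{r_k\}$ is an irreducible Markov chain on a finite set $\mathcal D$, with transition probabilities $p_{ij}$.

The matrix $\xi_k=\mathrm{diag}\{v_k^1,\dots,v_k^m\}$ records the arrivals. The $\{v^l_k\}$ are Markov chains on $\{0,1\}$, independent of one another and of $\{r_k\}$, and started in their stationary laws. Their arrival probabilities are

$$
\bar v^l=\Pr(v_k^l=1\mid v_{k-1}^l=1)>0,\qquad \bar\mu^l=\Pr(v_k^l=1\mid v_{k-1}^l=0)>0 .
$$

Both $u_k$ and $w_k$ are functions of the information $\mathcal I_k=\{x_0,\dots,x_k,r_0,\dots,r_k,\xi_0,\dots,\xi_{k-1}\}$. This includes deterministic disturbances. Each random variable in (1) takes finitely many values, so its moments are finite.

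Fix $\gamma>0$ and a terminal weight $W$. As in [6], we assume throughout that, for every $i\in\mathcal D$,

$$
A(i)\text{ is invertible},\quad C^T(i)D(i)=0,\quad R(i):=D^T(i)D(i)>0,\quad 0\le W\le C^T(i)C(i).\tag{2}
$$

*Note 1:* The upper bound on $W$ is imposed in [6] just before its Lemma 5. Positivity of the arrival probabilities is implicit there, since otherwise the matrix $\Lambda$ inverted in the gain formula has a zero row. Aperiodicity of $\{r_k\}$ is also assumed in [6], but we do not need it. □

A *path* is a sequence of modes $i_0,\dots,i_L$ whose successive transitions have positive probability. Like the proof in [6], we use weak observability in the algebraic form given by Ji and Chizeck [7].

*Definition 1:* System (1) is *weakly observable* if, for some path $i_0,\dots,i_L$, the rows of the matrices

$$
C(i_0),\quad C(i_1)A(i_0),\quad\dots,\quad C(i_L)A(i_{L-1})\cdots A(i_0)\tag{3}
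$$

together span $\mathbb R^{1\times n}$. □

*Problem:* Show that the infinite horizon controller of [6] meets two requirements.

- **(R.1)** If $x_0=0$, then $\sum_{k=0}^N\mathbb E\|z_k\|^2\le\gamma^2\sum_{k=0}^N\mathbb E\|w_k\|^2$ for all $N$.
- **(R.2)** For all $x_0,r_0$ and every disturbance of finite energy, $\mathbb E\|x_k\|^2\to0$.

Put $\sigma_k=(r_k,\xi_{k-1})$, where the symbol $\xi_{-1}=*$ means that no packet has been sent yet. Then $\{\sigma_k\}$ is a finite, time-homogeneous Markov chain, and the stage $k=0$ needs no separate treatment. We write $\mathbb E_\sigma$ for the average over the successor $\sigma'=(r',\xi)$ of a state $\sigma$. When $\sigma$ is fixed, the matrices $A,B,C,D,D_1,R$ are evaluated at its mode, and the argument $\sigma$ is omitted.

## III. Main Results

### A. Finite Horizon Control

We index the Riccati iterates $P_t(\sigma)$ by the number $t$ of remaining stages, starting from $P_0(\sigma)=W$. The cost of one further stage is

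$$
H_t(x,u,w)=\mathbb E_\sigma\Big[\|Cx+D\xi u\|^2+\|Ax+B\xi u+D_1w\|^2_{P_t(\sigma')}\Big]-\gamma^2\|w\|^2.\tag{4}
$$

Define

$$
\begin{aligned}
X_t&=\mathbb E_\sigma[P_t(\sigma')], & G_t&=\mathbb E_\sigma[\xi B^TP_t(\sigma')],\\
\Lambda_t&=\mathbb E_\sigma[\xi(R+B^TP_t(\sigma')B)\xi],\qquad & S_t&=X_t-G_t^T\Lambda_t^{-1}G_t,\\
\Theta_t&=\gamma^2I-D_1^TX_tD_1, & \Delta_t&=\gamma^2I-D_1^TS_tD_1 .
\end{aligned}\tag{5}
$$

With $y=Ax+D_1w$, completing the square in $u$ gives

$$
H_t(x,u,w)=\|Cx\|^2+\|u+\Lambda_t^{-1}G_ty\|^2_{\Lambda_t}+y^TS_ty-\gamma^2\|w\|^2.\tag{6}
$$

The gains and the next symmetric iterate are defined by

$$
\Psi_t=\Delta_t^{-1}D_1^TS_tA,\qquad \Gamma_t=\Lambda_t^{-1}G_t(A+D_1\Psi_t),\qquad x^TP_{t+1}x=H_t(x,-\Gamma_tx,\Psi_tx).\tag{7}
$$

The two conditions of [6, Lemma 8 and Theorem 13] are:

- **(i)** $\Theta_t(\sigma)>0$ for all $t\ge0$ and all $\sigma$.
- **(ii)** The sequence $\{P_t(\sigma)\}_{t\ge0}$ is bounded for every $\sigma$.

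*Note 2:* Recursion (7) is [6, (9)–(10)]. The matrices $\Xi_{k,N},\Gamma_{k,N},\Theta_{k,N}$ there are $P_{N-k},\Gamma_{N-k-1},\Theta_{N-k-1}$, evaluated at $(i,*)$ when $k=0$. The factor $\Delta_t^{-1}$ is written there as

$$
\big[I+\Theta_t^{-1}D_1^TG_t^T\Lambda_t^{-1}G_tD_1\big]^{-1}\Theta_t^{-1}.
$$

Condition (ii) is printed there as "$\Xi_{k,N}(i,j)<\infty$" for all $N$, and is used as boundedness, to conclude that a monotone sequence converges. Finiteness for each separate $N$ would not suffice. A scalar system with $A=2$, $B=D_1=0$ and $C^TC=1$ is observable, satisfies (i) and has finite iterates, but cannot be stabilized. □

**Lemma 1.** *Under (i), recursion (7) is well defined, $0\le P_t\le P_{t+1}$, and*

$$
H_t(x,-\Gamma_tx,w)\le x^TP_{t+1}x\qquad\text{for all }t,\sigma,x,w.\tag{8}
$$

*Proof:* Suppose $P_t\ge0$ at every $\sigma$, as is true for $t=0$. Each packet arrives with positive probability, so $\Lambda_t\ge\mathbb E_\sigma[\xi R\xi]>0$. Also $\Delta_t\ge\Theta_t>0$. Hence (7) is defined.

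By (6), the gradient of $H_t$ in $(u,w)$ vanishes at $(-\Gamma_tx,\Psi_tx)$. By (4), the Hessians in $u$ and in $w$ are $2\Lambda_t>0$ and $-2\Theta_t<0$. This point is therefore a saddle point, which gives (8) and

$$
x^TP_{t+1}x=\min_u\max_wH_t(x,u,w).\tag{9}
$$

Taking $w=0$ in (8) yields $P_{t+1}\ge C^TC\ge W\ge0$. This continues the induction and shows that $P_1\ge P_0$. Finally, if $P_t\ge P_{t-1}$ at every $\sigma$, then $H_t\ge H_{t-1}$ by (4), and so $P_{t+1}\ge P_t$ by (9). □

### B. Infinite Horizon Control

We denote limits as $t\to\infty$ by dropping the subscript $t$.

**Lemma 2.** *Under (i) and (ii), the limits $P\ge0$ and $\Gamma$ exist, and*

$$
H(x,-\Gamma x,w)\le x^TPx\qquad\text{for all }\sigma,x,w.\tag{10}
$$

*Proof:* The sequence $P_t$ is nondecreasing and bounded, so it converges. So do all the matrices in (5), because $\Lambda_t\ge\mathbb E_\sigma[\xi R\xi]>0$. It suffices to show that $\Delta$ is invertible, for then the gains converge by (7), and (10) is the limit of (8).

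From (6) and (8), we get in the limit

$$
(Ax+D_1w)^TS(Ax+D_1w)-\gamma^2\|w\|^2\le x^TPx\qquad\text{for all }x,w.
$$

Let $\Delta h=0$ and put $w=\lambda h$. The left side is then affine in $\lambda\in\mathbb R$ and bounded above, so its slope $2x^TA^TSD_1h$ is zero for every $x$. Since $A$ is invertible, $SD_1h=0$. Thus $\gamma^2h=\Delta h+D_1^TSD_1h=0$. □

The infinite horizon controller of [6] is the limit of the finite horizon ones, namely

$$
u_k^*=-\Gamma(\sigma_k)x_k.\tag{11}
$$

The next lemma contains the whole stability argument. It does not involve the Riccati recursion.

**Lemma 3.** *Let (1) be weakly observable. Under any control policy, if $\{z_k\}$ and $\{w_k\}$ have finite energy, then so does $\{x_k\}$.*

*Proof:* By (2), $\|z_k\|^2=\|C(r_k)x_k\|^2+\|\xi_ku_k\|^2_{R(r_k)}$. Hence $C(r_k)x_k$ and $\xi_ku_k$ have finite energy, and so does

$$
e_k:=x_{k+1}-A(r_k)x_k=B(r_k)\xi_ku_k+D_1(r_k)w_k .
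$$

For each mode $i$, consider the linear space

$$
U_i=\big\{a\in\mathbb R^{1\times n}:\ \text{the sequence } ax_k\mathbf 1\{r_k=i\}\text{ has finite energy}\big\}.
$$

It contains the rows of $C(i)$. Since $x_k$ is known at time $k$ and $\Pr(r_{k+1}=j\mid\mathcal I_k)=p_{r_kj}$, every row vector $a$ satisfies

$$
\begin{aligned}
p_{ij}\,\mathbb E\big[|aA(i)x_k|^2\mathbf 1\{r_k=i\}\big]
&=\mathbb E\big[|ax_{k+1}-ae_k|^2\mathbf 1\{r_k=i,\ r_{k+1}=j\}\big]\\
&\le2\,\mathbb E\big[|ax_{k+1}|^2\mathbf 1\{r_{k+1}=j\}\big]+2\,\mathbb E|ae_k|^2 .
\end{aligned}
$$

Summing over $k$ shows that

$$
U_jA(i)\subseteq U_i\qquad\text{whenever }p_{ij}>0.\tag{12}
$$

Apply (12) backwards along the path of Definition 1. All rows of the matrices (3) then lie in $U_{i_0}$, so $U_{i_0}=\mathbb R^{1\times n}$. Every mode $i$ has a path to $i_0$, and the state matrices along it are invertible. Hence (12) gives $U_i=\mathbb R^{1\times n}$ for all $i$. Taking for $a$ the coordinate vectors and summing over the modes proves the lemma. □

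**Theorem 4** ([6, Theorem 13]). *Under the standing assumptions of Section II, suppose that (i) and (ii) hold and that (1) is weakly observable. With the controller (11), the following hold for all $x_0,r_0$.*

*(a) For every disturbance and every $N\ge0$,*

$$
\sum_{k=0}^N\mathbb E\|z_k\|^2\le x_0^TP(r_0,*)x_0+\gamma^2\sum_{k=0}^N\mathbb E\|w_k\|^2.\tag{13}
$$

*In particular, the $\mathcal L_2$ gain from $w$ to $z$ is at most $\gamma$, which is (R.1).*

*(b) For every disturbance of finite energy, $\sum_{k\ge0}\mathbb E\|x_k\|^2<\infty$. In particular, $\mathbb E\|x_k\|^2\to0$, which is (R.2).*

*Proof:* Let $V_k=x_k^TP(\sigma_k)x_k\ge0$. At $(\sigma_k,x_k,w_k)$, inequality (10) reads

$$
\mathbb E\big[\|z_k\|^2+V_{k+1}\,\big|\,\mathcal I_k\big]\le V_k+\gamma^2\|w_k\|^2 .
$$

Taking expectations and summing over $k=0,\dots,N$ gives (13). If $\{w_k\}$ has finite energy, then so does $\{z_k\}$ by (13), and so does $\{x_k\}$ by Lemma 3. □

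## IV. Numerical Example

This example is not part of the proof. It shows that the limit $\Theta$ can be singular under the hypotheses of Theorem 4, which is why Lemma 2 works with $\Delta$.

Take one mode, one channel and a scalar state, with

$$
A=B=D_1=1,\quad C=\begin{bmatrix}1\\0\end{bmatrix},\quad D=\begin{bmatrix}0\\1\end{bmatrix},\quad W=0,\quad \bar v^1=\bar\mu^1=\tfrac45,\quad\gamma^2=3 .
$$

The iterates do not depend on $\sigma$, and (7) becomes $P_{t+1}=f(P_t)$, where

$$
f(p)=\frac{15+25p+2p^2}{15+10p-p^2},\qquad f(p)-p=\frac{(3-p)(5+5p-p^2)}{15+10p-p^2}.
$$

The function $f$ is strictly increasing on $[0,3]$, with $f(3)=3$ and $f(p)>p$ on $[0,3)$. Thus $P_t<3$ and $P_t\to3$. Conditions (i) and (ii) hold, but $\Theta_t=3-P_t\to0$. The expression in Note 2 therefore cannot be evaluated at the limit.

On the other hand, $S=6/5$ and $\Delta=9/5$, so (7) gives $\Gamma=5/4$. Direct substitution confirms (10), here with equality for every $w$:

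$$
H\big(x,-\tfrac54x,w\big)=\tfrac94x^2+3\Big[\tfrac45\big(w-\tfrac14x\big)^2+\tfrac15(w+x)^2\Big]-3w^2=3x^2 .
$$

Without disturbance, the closed loop satisfies $\mathbb E x_k^2=4^{-k}x_0^2$.

## V. Conclusions

We have proved the gain and stability theorem of [6] under its own hypotheses. The limit of the Riccati recursion gives a dissipation inequality, which bounds the output energy. The one-step inclusion (12) then transfers finite energy from the output to the state. The argument does not need aperiodicity, gives summability of $\mathbb E\|x_k\|^2$, and covers the case in which the limiting concavity matrix is singular.
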